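\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\vb{{\bm b}}\def\vc{{\bm c}}\def\vd{{\bm d}}\def\ve{{\bm e}}
\def\vk{{\bm k}}\def\vn{{\bm n}}\def\vo{{\bm o}}\def\vq{{\bm q}}
\def\vr{{\bm r}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}
\def\mA{{\bm A}}\def\mH{{\bm H}}\def\mW{{\bm W}}
\def\gA{{\mathcal A}}\def\gI{{\mathcal I}}\def\gP{{\mathcal P}}
\def\gQ{{\mathcal Q}}\def\gT{{\mathcal T}}\def\sI{{\mathbb I}}
\newcommand{\vDelta}{\mathbf{\Delta}}
\newcommand{\dpv}{\mathrm{dp}}
\DeclareMathOperator{\softp}{sp}
\DeclareMathOperator{\poly}{poly}

\title{The Gates of Mamba in COPY and CoT Reasoning:\\ A Short Proof for Dynamic Programming}
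\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer keeps its whole context available during inference, whereas Mamba works with a state of fixed size. Ren, Li and Liu showed that Mamba layers of size $O(T)$ can nevertheless solve Dynamic Programming (DP) problems with a Chain of Thought (CoT) of length $T$. Their proof combines a memory addressed by one-hot vectors with five lemmas that simulate arithmetic and logic. This suggests a question: \textit{does a Mamba layer already contain the operations that the proof needs?} In this paper, we show that it does. First, the two gates of one layer perform COPY: the step size selects the channel to write, and the output gate selects the channel to read. A single tail estimate proves this, and the output gate also multiplies exactly. We then obtain the DP theorem by using this COPY in three ways. The proof is short and self-contained, and it accounts for all approximation errors. It also gives slightly more than the original: the residual width is constant, each channel has a scalar state, and the size is $O(T)$ even when zero weights are counted.
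\end{abstract}

\section{Introduction}

Most large language models are Transformers \citep{vaswani}, whose cost per generated token grows with the context. Mamba \citep{gudao} replaces attention with a selective state space model (SSM), whose cost per token is fixed. Its memory is then fixed too, which limits copying and retrieval \citep{jelassi,wen}. This matters for Chain-of-Thought (CoT) reasoning \citep{wei}, where a step may need any earlier result.

\citet{ren} studied this issue in the dynamic programming (DP) model of CoT due to \citet{feng}. Their main theorem (Theorem~4 there) states that Mamba layers of size $O(T)$ generate correct DP solutions of length up to $T$. To our knowledge, theirs is the only proof of it so far. It stores the history under one-hot keys of dimension $T$, and it switches off one branch of the Mamba block to obtain an ordinary MLP. Five lemmas, which draw on constructions of \citet{feng}, then provide multiplication, ReLU networks, linear maps, selection and comparison. Four blocks of layers assemble these parts.

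In this paper, we use both branches together, and most of these parts become unnecessary. Every channel of a Mamba layer has a Softplus gate on its input and a SiLU gate on its output. Both functions are almost zero at large negative arguments. Given a concave quadratic in an integer address, each gate therefore opens at one address only, and the channels become the cells of a memory. Our results are as follows:
\begin{itemize}
\item The gates of one layer perform COPY directly from integer addresses, with no one-hot vectors (in Section~\ref{sec:copy});
\item This gives a short proof of the DP theorem of \citet{ren}, with constant depth, size $O(T)$ and polynomially bounded weights (in Section~\ref{sec:cot});
\item As a by-product, the same memory with forgetting switched on gives size $O(m)$ for $m$-locality problems whose input fits in the window (also in Section~\ref{sec:cot}).
\end{itemize}

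\section{Preliminaries}\label{sec:prelim}

In this section, we recall the architecture analyzed by \citet{ren}. We write $\softp(u)=\log(1+e^u)$ for Softplus, $\sigma(u)=u/(1+e^{-u})$ for SiLU, and $\sI[\cdot]$ for an indicator. Errors are measured entrywise, and $\|\cdot\|$ is the Euclidean norm. Implied constants may depend on the DP problem, but not on the length $T$ or the error $\epsilon$.

\medskip\noindent\textbf{Selective State Space Module:} The module receives vectors $\vz_t\in\mathbb R^D$, whose coordinates we call \emph{channels}. From the initial state $\mH_0=0\in\mathbb R^{d_h\times D}$, it computes
\[
\mH_t=\widetilde\mA_t\odot\mH_{t-1}+\vb_t(\vDelta_t\odot\vz_t)^\top,
\qquad
\vy_t=\mH_t^\top\vc_t+\vd\odot\vz_t .
\]
Here $\vb_t=\mW_\vb\vz_t$, $\vc_t=\mW_\vc\vz_t$ and $\vDelta_t=\softp(\mW^2_\Delta\mW^1_\Delta\vz_t)$. Column $\ell$ of $\widetilde\mA_t$ is $\exp(\Delta_{t,\ell}\mA_\ell)$, where $\mA_\ell$ is column $\ell$ of a parameter $\mA\le0$.

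\medskip\noindent\textbf{Mamba Layer:} Given residual vectors $\vr_t$, a layer runs the module on $\vz_t=\mW_1\vr_t$ and returns
\[
\vr_t+\mW_3\bigl(\vy_t\odot\sigma(\mW_2\vr_t)\bigr).
\]
We omit biases because every token has a coordinate equal to $1$. A \emph{network} is a stack of layers. Its input at position $t$ is the token $\vx_t$ padded with zeros, and its output is read from designated coordinates. Its \emph{size} is the number of parameters, zero or not, plus the number of state entries.

\section{Can the Gates of Mamba Perform COPY?}\label{sec:copy}

In this section, we first write a layer in a form that exposes its gates, and then use the gates to retrieve earlier tokens.

\subsection{Viewing the gates as keys and queries}\label{sec:view}

Let $\alpha_\ell,\beta_\ell,\gamma_\ell$ be linear forms in the residual vector. One layer can add to a residual coordinate either of the sums
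\begin{align}
&\sum_\ell \sigma(\gamma_\ell(\vr_t))\,\alpha_\ell(\vr_t) &&\text{(pointwise layer)},\label{eq:P}\\
&\sum_\ell \sigma(\gamma_\ell(\vr_t))\sum_{j\le t}\softp(\beta_\ell(\vr_j))\,\alpha_\ell(\vr_j) &&\text{(recurrent layer)}.\label{eq:R}
\end{align}
To see this, take $d_h=1$ and $\mA=0$. Let $\vz_t$ consist of the numbers $\alpha_\ell(\vr_t)$ followed by a copy of $\vr_t$. Let row $\ell$ of $\mW_2$ be $\gamma_\ell$, and let $\mW_3$ sum over $\ell$ and discard the copy. Then $\mW_\vb=0$ and $\vd=\bm1$ give (\ref{eq:P}). For (\ref{eq:R}), take $\vd=0$, let $\mW_\vb$ and $\mW_\vc$ select the constant $1$, let $\mW^1_\Delta$ select the copy of $\vr_t$, and let row $\ell$ of $\mW^2_\Delta$ be $\beta_\ell$. Several output coordinates are served by separate groups of channels. If the residual width is constant, then every matrix has a side of constant length, so the size is linear in the number of channels.

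With $\alpha_\ell$ constant, (\ref{eq:P}) is a layer of a SiLU MLP. The familiar identity $\sigma(v)-\sigma(-v)=v$ gives
\begin{equation}\label{eq:product}
uv=u\,\sigma(v)-u\,\sigma(-v),
\end{equation}
so a pointwise layer also computes any polynomial of degree at most two \emph{exactly}.

In (\ref{eq:R}), the Softplus factors act as a key and the SiLU factors as a query. Both can test equality. For $\lambda\ge1$ and an integer vector $\vu$, put
\[
\psi(\vu)=\lambda\,(1-2\|\vu\|^2).
\]
This equals $\lambda$ if $\vu=0$ and is at most $-\lambda$ otherwise. For $s\ge1$ we have $\softp(s)-s=\softp(-s)\le e^{-s}$ and $s-\sigma(s)=|\sigma(-s)|\le se^{-s}$, and both bounds decrease in $s$. Hence
\begin{equation}\label{eq:gate}
\bigl|\softp(\psi(\vu))-\lambda\,\sI[\vu=0]\bigr|\le e^{-\lambda},
\qquad
\bigl|\sigma(\psi(\vu))-\lambda\,\sI[\vu=0]\bigr|\le\lambda e^{-\lambda}.
\end{equation}

\subsection{COPY from integer addresses}

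For each $T$, fix a set $\gP$ of token sequences of length at most $T$ that is closed under taking nonempty prefixes. Tokens are integer vectors of fixed dimension with entries bounded by $\poly(T)$. We consider functions $g$ from a subset of $\gP$ to integer vectors of fixed dimension, and we write $g_t=g(\vx_1,\dots,\vx_t)$.

\begin{definition}[Realizable Function]\label{def:real}
The function $g$ is \emph{realizable} if for every $\epsilon\in(0,1)$ there is a network whose output at position $t$ is within $\epsilon$ of $g_t$ whenever $g_t$ is defined. The network must consist of $O(1)$ layers of the forms (\ref{eq:P}) and (\ref{eq:R}), leave the token coordinates unchanged, and have residual width $O(1)$, $O(T)$ channels and weights bounded by $\poly(T/\epsilon)$.
\end{definition}

Constants and the coordinates of the current token are realizable. The next result gives access to the past.

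\begin{theorem}[Perform COPY with the gates]\label{thm:copy}
Let a key $\vk$ and a value $\vv$ be realizable and defined on all of $\gP$. Let a query $\vq$ be realizable, with a range $\gQ$ of $O(T)$ elements. Then
\[
\vo_t=\sum_{j\le t}\sI[\vk_j=\vq_t]\,\vv_j
\]
is realizable on the domain of $\vq$.
\end{theorem}

The proof is in Appendix~\ref{app:copy}. It assigns a group of channels to each address $\vw\in\gQ$. The step size writes to this group when the key equals $\vw$, and the output gate reads from it when the query equals $\vw$. With $\vk_j=j$, we obtain the value stored at position $\vq_t$, which is the COPY operation.

\section{Solving DP with the Gates and CoT}\label{sec:cot}

We use the formulation of \citet{ren}, together with the conventions of their proof. Inputs, states, DP values and answers are integer vectors of fixed dimension.

\smallskip\noindent\textbf{$\bullet$ Input sequences:} An instance consists of a fixed number $N$ of sequences $s^{(1)},\dots,s^{(N)}$. The vector $\vn$ of their lengths is the problem size.

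\smallskip\noindent\textbf{$\bullet$ State space:} The states $i_1,\dots,i_M$ depend only on $\vn$ and are solved in this order. They are distinct and nonzero. The function $f_\gI(\vn,\cdot)$ maps each state to the next, with $0$ marking both ends: $0\mapsto i_1\mapsto\dots\mapsto i_M\mapsto0$.

\smallskip\noindent\textbf{$\bullet$ Transition function:} The function $f_\gT$ computes $\dpv(i)$ from $\vn$, $i$ and a list of input tokens and earlier DP values. Their positions in the sequence below are given by $f_{\rm pos}(\vn,i^-)$, where $i=f_\gI(\vn,i^-)$.

\smallskip\noindent\textbf{$\bullet$ Aggregation function:} The function $f_\gA$ computes the answer $A$ from $\vn$ and the values $\dpv(a)$ of the states $a$ in a list $\gA(\vn)$.

\smallskip
The \emph{CoT sequence} of an instance is
\[
\underbrace{s^{(1)}\mid\cdots\mid s^{(N)}\mid}_{\text{prompt}}\ \ (i_1,\dpv(i_1))\ \cdots\ (i_M,\dpv(i_M))\ \mid\ A .
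\]
Its $t$-th token is embedded as
\[
\vx_t=\bigl[\ve^{\rm input}_t,\ \ve^{\rm state}_t,\ \ve^{\rm dp}_t,\ \ve^{\rm answer}_t,\ \ve^{\rm sep}_t,\ t,\ 1\bigr].
\]
Fields that do not apply are zero, and the $\ell$-th separator has the unit vector $\ve_\ell\in\mathbb R^{N+1}$ in its field $\ve^{\rm sep}_t$. As in the underlying framework \citep{feng,yang}, the first five fields of the next token are generated by rounding the output at the last position to the nearest integers.

\begin{assumption}\label{assum:dp}
The DP problem has the following properties:
\begin{itemize}
\item The lists used by $f_\gT$ and $f_\gA$ have constant length. Unused slots hold $0$.
\item The number of states and all entries of the tokens are polynomially bounded in the input length.
\item Each of $f_\gI$, $f_{\rm pos}$, $f_\gT$, $\gA$ and $f_\gA$ can be approximated within any $\epsilon\in(0,1)$, on the arguments arising in CoT sequences of length at most $T$, by a SiLU MLP of constant size with weights bounded by $\poly(T/\epsilon)$.
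\end{itemize}
\end{assumption}

This is Assumption~3 of \citet{ren}. Our $f_{\rm pos}$ collects the position maps $I_{\bm s}$ and $I_{\rm dp}$, to which they apply that assumption in Block~2 of their proof. The last condition is the part of ``approximation with polynomial efficiency'' \citep{feng} that concerns unperturbed arguments, which is all we need. Remark~\ref{rem:conv} treats other conventions. We can now state the main theorem.

\begin{theorem}[Linear size suffices for DP with CoT]\label{thm:dp}
Fix a DP problem satisfying Assumption~\ref{assum:dp}. For every $T$, there is a Mamba network of constant depth and size $O(T)$ that generates from its prompt every CoT sequence of length at most $T$, including the final answer. The network has constant residual width and $d_h=1$, and its weights and activations are bounded by $\poly(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:dp}. The next token depends on the past only through the problem size, the arguments of the transition, and the values to be aggregated. Theorem~\ref{thm:copy} retrieves each of these. One network serves all problem sizes at once, at a cost of $O(T)$ operations per step and $O(T^2)$ in total. The polynomial bounds are the criterion that \citet{ren} use for logarithmic precision.

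Compared with the original proof, identity (\ref{eq:product}) replaces the Taylor expansion used for multiplication and the approximation of linear maps. Estimate (\ref{eq:gate}) handles writing, reading and branching alike, so ReLU networks and order comparisons never appear. The original COPY also receives one-hot position vectors as part of its input, so a computed address must still be converted to that form, and its size bound counts only nonzero weights. Here the gates consume the integer address itself, and every parameter is counted.

A problem has \emph{$m$-locality} if each transition reads only the $m$ most recent tokens. \citet{yang}, who introduced the notion, require that the input also fit in this window. By Assumption~\ref{assum:dp}, CoT sequences then have length $\poly(m)$. In this case, memory cells can be reused.

\begin{theorem}[Size $O(m)$ suffices under $m$-locality]\label{thm:local}
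If the problem in Theorem~\ref{thm:dp} has $m$-locality, where $m\ge2$ and $T\le m^c$ for a constant integer $c$, then the size can be reduced to $O(m)$.
\end{theorem}

The proof is in Appendix~\ref{app:local}. It is not needed for Theorem~\ref{thm:dp}.

\section{Related work}

\noindent\textbf{SSMs, Gates and Attention:} An additive memory cell guarded by input and output gates goes back to the LSTM \citep{lstm}, and \citet{gudao} relate Mamba's step size to such gates. \citet{zucchet} show that gated diagonal recurrences implement linear attention, with the output gating multiplying by the query. Our reading of (\ref{eq:R}) follows these ideas. The more usual correspondence takes $\vb_t$ and $\vc_t$ as key and query \citep{daogu}, and it is the one used by \citet{ren}. Expanding a squared distance to make an equality test linear is a standard device in attention constructions, for example in \citet{feng}. Identity (\ref{eq:product}) is folklore.

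\medskip\noindent\textbf{Copying and Recall in Mamba:} The work closest to Theorem~\ref{thm:copy} is that of \citet{huang}. They use a position-dependent step size to retain the token at one fixed position. Separately, they solve associative recall using Mamba's convolution and gate. Theorem~\ref{thm:copy} combines the two gates to read an address computed by earlier layers, at constant residual width. \citet{koren} obtain recall by hashing, in a model with the gates removed. \citet{afzal} describe a sliding-window cache as an SSM that overwrites a ring buffer, which is the memory layout behind Theorem~\ref{thm:local}. Memory lower bounds for copying and retrieval are due to \citet{jelassi} and \citet{wen}.

\medskip\noindent\textbf{Sequence Models with CoT:} \citet{feng} prove the DP theorem for Transformers, and \citet{yang} extend it to sparse and linear Transformers. Our proof keeps the outline used by \citet{feng} and \citet{ren}: find the problem size, compute addresses, fetch, and evaluate. Our contribution is the shorter realization of this outline in Mamba. \citet{zubic} simulate streaming algorithms by generalized SSMs whose thought tokens are interleaved with the input. As they note, their constructions need not be realizable by Mamba, so they do not yield Theorem~\ref{thm:dp}.

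\section{Limitations}

Like the original theorem, our result concerns the existence of weights for a layer without convolution or normalization, and it says nothing about training. The construction needs a separate step size for each memory cell, which the architecture of Section~\ref{sec:prelim} provides. Our COPY is approximate, and generation becomes exact through the final rounding. Among the other results of \citet{ren}, we do not revisit the conditions for COPY by modules of constant size, on which the DP theorem does not depend. Their locality theorem is stated without the condition $T\le m^c$, and we recover it only under that condition.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:copy}}\label{app:copy}

We first deal with the propagation of errors. The functions $\sigma$ and $\softp$ are $2$-Lipschitz and at most $1+|u|$ in absolute value. Each of (\ref{eq:P}) and (\ref{eq:R}) is a sum of $O(T^2)$ products of at most three factors, and the depth is constant. Hence, by induction on the layers:
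\begin{quote}
($*$) On inputs of length at most $T$ with entries bounded by $\poly(T)$, a network as in Definition~\ref{def:real} has activations and Lipschitz constant bounded by $\poly(T/\epsilon)$.
\end{quote}
Taking $\epsilon=1/2$ shows that realizable functions are bounded by $\poly(T)$.

\begin{lemma}[Assume exact arguments]\label{lem:exact}
To prove that a function is realizable, we may supply the network with the exact values of $O(1)$ realizable functions in extra residual coordinates, provided that the required output depends on them only at positions where they are defined.
\end{lemma}

\begin{proof}
Choose the network that uses exact values, with error $\epsilon/2$. By ($*$), within distance $1$ of these values its output is $\Lambda$-Lipschitz in them, where $1\le\Lambda\le\poly(T/\epsilon)$. Precede it by networks that compute the supplied functions with error $\epsilon/(2\Lambda)$, each working in its own coordinates. The total error is at most $\epsilon$, and all weights remain bounded by $\poly(T/\epsilon)$.
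\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:copy}]
The output at position $t$ will use only $\vq_t$ and the $\vk_j,\vv_j$ with $j\le t$, so by Lemma~\ref{lem:exact} we may take these to be exact. By (\ref{eq:product}), one pointwise layer computes $\|\vk_j\|^2$ and $\|\vq_t\|^2$. For each fixed $\vw\in\gQ$,
\[
\psi(\vk_j-\vw)=\lambda\bigl(1-2\|\vw\|^2+4\vw^\top\vk_j-2\|\vk_j\|^2\bigr)
\]
is then a linear form in the residual vector, and so is $\psi(\vq_t-\vw)$. Thus one recurrent layer (\ref{eq:R}), with a channel for each $\vw\in\gQ$ and each coordinate of $\vv$, outputs
\[
\sum_{\vw\in\gQ}\ \sum_{j\le t}\ \frac{\sigma(\psi(\vq_t-\vw))}{\lambda}\cdot\frac{\softp(\psi(\vk_j-\vw))}{\lambda}\ \vv_j .
\]
By (\ref{eq:gate}), the product of the two fractions is within $3e^{-\lambda}$ of $\sI[\vq_t=\vw]\,\sI[\vk_j=\vw]$. These indicators sum over $\vw$ to $\sI[\vk_j=\vq_t]$. So the output is within $3|\gQ|TBe^{-\lambda}$ of $\vo_t$, where $1\le B\le\poly(T)$ bounds the entries of $\vv$. Take $\lambda=\log(3|\gQ|TB/\epsilon)$.
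\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

We need one more observation, which allows definitions by cases.

\begin{lemma}[Distinguish cases]\label{lem:cases}
Let $\vu$ be realizable, let $g$ be realizable where $\vu=0$, and let $g'$ be realizable where $\vu\ne0$. Then the function equal to $g$ in the first case and to $g'$ in the second is realizable.
\end{lemma}

\begin{proof}
Choose networks for $g$ and $g'$ with error $\epsilon/2$. By ($*$), their outputs $\tilde g$ and $\tilde g'$ are bounded on all of $\gP$ by some $B$ with $1\le B\le\poly(T/\epsilon)$. The indicator $\sI[\vu=0]$ is realizable as $\sigma(\psi(\vu))/\lambda$, by (\ref{eq:product}), (\ref{eq:gate}) and Lemma~\ref{lem:exact}. Compute an approximation $\chi$ to it with error $\epsilon/(4B)$, and use (\ref{eq:product}) to output $\chi\tilde g+(1-\chi)\tilde g'$. This is within $\epsilon/2$ of $\tilde g$ when $\vu=0$, and within $\epsilon/2$ of $\tilde g'$ otherwise.
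\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $\gP$ consist of the nonempty prefixes of all CoT sequences of length at most $T$. Pointwise layers implement SiLU MLPs. So by Lemma~\ref{lem:exact}, each function in Assumption~\ref{assum:dp} is realizable wherever its arguments are. We retrieve these arguments with Theorem~\ref{thm:copy}.

\smallskip\noindent\textbf{Step 1: the problem size.} The key $\ve^{\rm sep}_j$, the value $j$ and the constant query $\ve_\ell$ return the position $\tau_\ell$ of the $\ell$-th separator, once it has appeared. Since $n_\ell=\tau_\ell-\tau_{\ell-1}-1$ with $\tau_0=0$, the vector $\vn$ is realizable on the prefixes that contain the prompt.

\smallskip\noindent\textbf{Step 2: the next DP value.} Consider the prefixes that end in the $N$-th separator or in a DP token. On these, $i=f_\gI(\vn,\ve^{\rm state}_t)$ is realizable. Where $i\ne0$, so is each entry $p\in\{0,\dots,T\}$ of $f_{\rm pos}(\vn,\ve^{\rm state}_t)$. The key $j$, the value $\vx_j$ and the query $p$ return $\vx_p$, or $0$ if $p=0$. This gives all arguments of $f_\gT$, so $\dpv(i)$ is realizable where $i\neq0$.

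\smallskip\noindent\textbf{Step 3: the answer.} Fix a slot of the list $\gA(\vn)$, and let $a$ be its entry. Put $\vv_j=0$ if $\ve^{\rm state}_j=0$. Otherwise position $j$ lies after the prompt, where $a$ is realizable, and we put $\vv_j=\ve^{\rm dp}_j$ if $\ve^{\rm state}_j=a$ and $\vv_j=0$ if not. By Lemma~\ref{lem:cases}, applied twice, $\vv$ is realizable on all of $\gP$. With key and query both $0$, we obtain $\sum_{j\le t}\vv_j$. At the last separator, this sum is $\dpv(a)$, or $0$ for an unused slot. This gives all arguments of $f_\gA$, so $A$ is realizable there.

\smallskip
On a prefix that contains the prompt but not the answer, the correct next token is
\[
\begin{cases}
\text{the answer }A & \text{if }\ve^{\rm sep}_t=\ve_{N+1},\\
\text{the last separator} & \text{if }\ve^{\rm sep}_t\ne\ve_{N+1}\text{ and }i=0,\\
(i,\dpv(i)) & \text{otherwise}.
\end{cases}
\]
It is realizable by Lemma~\ref{lem:cases}, applied twice. Take its network for $\epsilon=1/3$. Rounding the output gives the correct next token exactly, so by induction on $t$ the network generates the whole CoT sequence. The bounds on depth, size, width, weights and activations follow from Definition~\ref{def:real}, Section~\ref{sec:view} and ($*$).
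\end{proof}

\begin{remark}[Other conventions]\label{rem:conv}\normalfont
(i) A nonzero placeholder for unused slots costs only further uses of Lemma~\ref{lem:cases}.

(ii) Only the COPY in Step~2 needs more than $O(1)$ channels, and it needs $O(1)$ for each position that is ever requested. For a fixed $\vn$, the size is therefore linear in the number of generated tokens, however long the prompt is.

(iii) In \citet{feng}, an earlier DP value is requested by its state $a$ and not by its position. This is also covered if size counts nonzero weights, as in \citet{ren}. Run $T$ copies of our COPY side by side, where copy $p$ has key $j$, value $\vx_j$ and the constant query $p$. They place $\vx_1,\dots,\vx_t$, followed by zeros, in a residual vector of width $O(T)$. Then compute the terms of $\dpv(a)=\sum_p\sI[\ve^{\rm state}_p=a]\,\ve^{\rm dp}_p$ side by side, each with error $\epsilon/T$, by Lemma~\ref{lem:cases}. The depth stays constant, and each $p$ contributes $O(1)$ channels and nonzero weights.
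\end{remark}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
In Definition~\ref{def:real}, allow only $O(m)$ channels, but also allow recurrent layers in which all entries of $\mA$ equal $-1$. Such a layer multiplies the terms of (\ref{eq:R}) by $\exp(-\sum_{j<j'\le t}\Delta_{j',\ell})$. This factor lies in $[0,1]$ and is $1$-Lipschitz in the sum, so ($*$) and both lemmas still hold. It remains to replace the COPY in Step~2. By Lemma~\ref{lem:cases}, we may assume $p\ne0$.

First, we reduce positions modulo $m$. For integers $b\ge1$ and $0\le u<m^{b+1}$,
\[
u\bmod m^b=u-m^b\sum_{\ell=1}^{m-1}\sI[u-\ell m^b\ge0].
\]
Since $|\sigma(z)-\max(z,0)|\le1$, for an integer $s$ the indicator $\sI[s\ge0]$ is within $2/\lambda$ of $(\sigma(\lambda(s+1))-\sigma(\lambda s))/\lambda$. So each reduction takes one pointwise layer with $O(m)$ channels. Applying it for $b=c,\dots,1$ shows that the key $k_j=j\bmod m$ and the query $q_t=p\bmod m$ are realizable.

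Next, use the layer of Appendix~\ref{app:copy} with $\gQ=\{0,\dots,m-1\}$ and $\mA=-1$. A channel with address $w$, carrying a coordinate $v$ of the value, now evolves by
\[
h_t=e^{-\Delta_t}h_{t-1}+\Delta_tv_t/\lambda,\qquad \Delta_t=\softp(\psi(k_t-w)).
\]
Let $h^*_t$ be the latest $v_j$ with $j\le t$ and $k_j=w$, or $0$ if there is none, and let $B\ge1$ bound all $|v_j|$. We have $\lambda\le\Delta_t\le\lambda+e^{-\lambda}$ if $k_t=w$, and $0\le\Delta_t\le e^{-\lambda}$ otherwise. In both cases, the update is $1$-Lipschitz in $h_{t-1}$ and sends $h^*_{t-1}$ to within $2Be^{-\lambda}$ of $h^*_t$. Hence $|h_t-h^*_t|\le2TBe^{-\lambda}$. The output gates $\sigma(\psi(q_t-w))/\lambda$ lie in $[-1,1]$ and obey (\ref{eq:gate}), so the layer returns the latest value with key $q_t$ up to an error of $m(2T+1)Be^{-\lambda}$. This is at most $\epsilon$ for $\lambda=\log(m(2T+1)B/\epsilon)$. Since $t-m<p\le t$, that value is $\vx_p$.
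\end{proof}

\end{document}
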